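\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title[A short proof of weak simpliciality]
{A short proof that strongly convex problems\\ are weakly simplicial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weak simpliciality of a multi-objective optimization problem means that its
Pareto set can be parametrized by a simplex whose faces cover exactly the
Pareto sets of the subproblems. Mizota, Hamada and Ichiki obtained a
continuous parametrization of this kind for every unconstrained strongly
convex problem by minimizing weighted sums. We give a short, self-contained
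proof of their theorem by minimizing the weighted maximum
$\max_i w_ie^{f_i}$ instead. A weight producing a prescribed Pareto solution
is then given by a formula, so no separation theorem is needed. The same proof
covers a class of constrained and non-convex problems.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Several functions $f_1,\dots,f_m:\R^n\to\R$ rarely have a common minimizer, and
multi-objective optimization asks instead for their Pareto set. The problem is
weakly simplicial when this set is the image of a simplex under a mapping that
respects faces and subproblems (see Section~\ref{sec:main}). For strongly
convex functions, this property was proved under differentiability assumptions
in \cite{HHIKT,HI}. Mizota, Hamada and Ichiki \cite{MHI} removed those
assumptions and applied the result to the elastic net.

Their proof sends a weight $w$ to the minimizer of $\sum_iw_if_i$ and uses
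eleven lemmas, five of them quoted. Continuity is deduced from a H\"older
estimate, which needs quadratic growth at minimizers and compactness of the
Pareto set. A shorter route can be read off from De Bernardi, Miglierina, Molho
and Somaglia \cite[Section~3]{DMMS}, who follow Beauzamy and Enflo and note
that in finite dimensions a compactness argument gives continuity. For
surjectivity, however, both routes quote the theorem that every Pareto solution
of a convex problem minimizes some weighted sum
(\cite[Lemma~3]{MHI}, \cite[Proposition~2.12]{DMMS}). The usual proof of that
theorem obtains the weight from a supporting hyperplane of the convex set
$f(\R^n)+[0,\infty)^m$.

Weak simpliciality does not prescribe the parametrization, and a different
choice makes that theorem unnecessary. We minimize $\max_iw_ie^{f_i}$. A Pareto
solution $p$ is then obtained by taking $w_i$ proportional to $e^{-f_i(p)}$,
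which is checked in one line. The remaining steps are no longer than they are
for weighted sums. The whole proof uses only the definitions and elementary
properties of compact subsets of $\R^n$.

The ingredients are classical. Our function is the weighted Tchebycheff
scalarization of $(e^{f_1},\dots,e^{f_m})$. That scalarization, the choice of
reciprocal weights and the Pareto optimality of a unique minimizer are
standard; see Bowman \cite{Bowman} and Miettinen \cite{Miettinen}. Our
continuity argument is the usual one for Berge's maximum theorem \cite{Berge}.
As we recall, such arguments also underlie connectedness theorems for
quasiconvex problems, such as those of Warburton \cite{Warburton}. The closest
use of faces that we know of is by Hamada \cite[Section~3.4]{Hamada}, who
relates faces of the simplex of Tchebycheff weights to subproblems, for
problems whose Pareto sets are assumed to be topological simplices. Our
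contribution is the observation that these ideas prove the theorem of
\cite{MHI} directly.

Section~\ref{sec:main} contains the definitions and the statement
(Theorem~\ref{thm:main}). The proof consists of one lemma in
Section~\ref{sec:pre} and four short steps in Section~\ref{sec:proof}.
Section~\ref{sec:app}, on which the proof does not depend, gives two further
uses of the argument, and Section~\ref{sec:concl} is a summary.

\section{Main result}\label{sec:main}
We keep the notation of \cite{MHI}. Fix positive integers $m$ and $n$, and put
$M=\{1,\dots,m\}$. Let $X\subseteq\R^n$ and $f=(f_1,\dots,f_m):X\to\R^m$. The
\emph{Pareto set} $X^*(f)$ consists of those $p\in X$ for which no $x\in X$
satisfies $f_i(x)\le f_i(p)$ for all $i\in M$ with at least one inequality
strict. Its elements are the \emph{Pareto solutions}. For
$\emptyset\ne I\subseteq M$, write $f_I=(f_i)_{i\in I}$ and
\begin{align*}
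 \Delta^{m-1}&=\{w\in[0,\infty)^m\mid w_1+\dots+w_m=1\},\\
 \Delta_I&=\{w\in\Delta^{m-1}\mid w_i=0\text{ for all }i\notin I\}.
\end{align*}

\begin{definition}[\cite{HI,MHI}]
Let $0\le r\le\infty$. We call the problem of minimizing $f$ \emph{$C^r$ weakly
simplicial} when some $C^r$ mapping $\phi:\Delta^{m-1}\to X^*(f)$ satisfies
$\phi(\Delta_I)=X^*(f_I)$ whenever $\emptyset\ne I\subseteq M$. Here $C^0$
means continuous.
\end{definition}

We call $g:\R^n\to\R$ \emph{strongly convex} if, for some $\alpha>0$,
\begin{equation}\label{eq:sc}
 g(sx+(1-s)y)\le sg(x)+(1-s)g(y)-\frac{\alpha}{2}s(1-s)\norm{x-y}^2
\end{equation}
holds for all $x,y\in\R^n$ and $s\in[0,1]$, the norm being Euclidean. A mapping
is strongly convex when each of its components is. The differentiable case,
which we recall only for comparison, reads as follows.

\begin{theorem}[\cite{HHIKT,HI}]
For $1\le r\le\infty$, the problem of minimizing a strongly convex $C^r$
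mapping $\R^n\to\R^m$ is $C^{r-1}$ weakly simplicial.
\end{theorem}

The result that we reprove assumes no regularity at all.

\begin{theorem}[{\cite[Theorem~2]{MHI}}]\label{thm:main}
For every strongly convex mapping $f:\R^n\to\R^m$, the problem of minimizing
$f$ is $C^0$ weakly simplicial.
\end{theorem}

\section{Preliminaries for the proof of Theorem~\ref{thm:main}}\label{sec:pre}
We need one standard fact (compare \cite[Lemmas~1 and~4]{MHI}), and we include
its proof.

\begin{lemma}\label{lem:basic}
A strongly convex function $g:\R^n\to\R$ is continuous, and its sublevel sets
are compact.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Fix $x\in\R^n$. By convexity, $g-g(x)$ is bounded above on the cube
$x+[-1,1]^n$ by its largest value $L$ at a vertex. For any unit vector $v$, the
function
\[
 u(t)=g(x+tv)-g(x)-\frac{\alpha}{2}t^2
\]
is convex on $\R$, because $\frac{\alpha}{2}t^2$ satisfies \eqref{eq:sc} with
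equality. Since $u(0)=0$ and $u(\pm1)\le L$, convexity gives
\[
 u(t)\ge-Lt\quad(t\ge0),\qquad u(t)\le Lt\quad(0\le t\le1).
\]
As $L$ does not depend on $v$, the two bounds show that $g$ is continuous at
$x$, and the first shows that $g(y)\to\infty$ as $\norm{y}\to\infty$. Hence the
sublevel sets are closed and bounded.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
For $w\in\Delta^{m-1}$ and $x\in\R^n$, set
\[
 h_w(x)=\max_{i\in M}w_ie^{f_i(x)}>0.
\]

\begin{proposition}\label{prop:max}
If $f:\R^n\to\R^m$ is strongly convex, then each $h_w$ has a unique minimizer
$\phi(w)$. The mapping $\phi:\Delta^{m-1}\to\R^n$ is continuous, and
$\phi(\Delta_I)=X^*(f_I)$ whenever $\emptyset\ne I\subseteq M$.
\end{proposition}

The case $I=M$ shows that $\phi$ takes its values in $X^*(f)$. Thus
Proposition~\ref{prop:max} implies Theorem~\ref{thm:main}, and only the
proposition remains to be proved.

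\begin{proof}[Proof of Proposition~\ref{prop:max}]
By Lemma~\ref{lem:basic}, $h_w(x)$ is continuous in $(w,x)$, and
\[
 K=\bigcup_{i\in M}\{x\in\R^n\mid f_i(x)\le f_i(0)\}
\]
is a compact set containing $0$.

\smallskip\noindent\emph{Step 1: $h_w$ has a unique minimizer, and it lies in
$K$.}
An index $i$ attaining the maximum in $h_w(z)$ has $w_i>0$. Using such an
index, we see that
\begin{equation}\label{eq:mono}
 f_i(z)<\max\{f_i(x),f_i(y)\}\text{ for all }i
 \ \Longrightarrow\ h_w(z)<\max\{h_w(x),h_w(y)\}.
\end{equation}
Taking $z=0$ and $y=x$ gives $h_w(0)<h_w(x)$ for every $x\notin K$. So a
minimizer of $h_w$ on the compact set $K$ is a minimizer on $\R^n$. If $x\ne y$,
then $z=(x+y)/2$ satisfies the hypothesis of \eqref{eq:mono} by \eqref{eq:sc},
so $x$ and $y$ cannot both be minimizers.

\smallskip\noindent\emph{Step 2: $\phi$ is continuous.}
Let $w^k\to w$ in $\Delta^{m-1}$. Since
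$h_{w^k}(\phi(w^k))\le h_{w^k}(\phi(w))$, every cluster point $p$ of the
sequence $\phi(w^k)$ satisfies $h_w(p)\le h_w(\phi(w))$, and so equals
$\phi(w)$. The sequence lies in the compact set $K$, and therefore converges to
$\phi(w)$.

\smallskip\noindent\emph{Step 3: $\phi(\Delta_I)\subseteq X^*(f_I)$.}
Let $w\in\Delta_I$. If $f_i(x)\le f_i(\phi(w))$ for all $i\in I$, then
$h_w(x)\le h_w(\phi(w))$. Hence $x=\phi(w)$, and none of the inequalities is
strict.

\smallskip\noindent\emph{Step 4: $X^*(f_I)\subseteq\phi(\Delta_I)$.}
Given $p\in X^*(f_I)$, define $w\in\Delta_I$ by
\begin{equation}\label{eq:weight}
 w_i=ce^{-f_i(p)}\quad(i\in I),\qquad w_i=0\quad(i\notin I),
\end{equation}
where $c>0$ makes the sum equal to $1$. For each $x\in\R^n$, some $i\in I$ has
$f_i(x)\ge f_i(p)$, and so $h_w(x)\ge c=h_w(p)$. Thus $p=\phi(w)$.
\end{proof}

\begin{remark}
For $I=M$, formula \eqref{eq:weight} is a continuous right inverse of $\phi$.
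Hence $X^*(f)$ is homeomorphic to a retract of $\Delta^{m-1}$. In particular,
the compactness of $X^*(f)$, an intermediate step in \cite{MHI}, is here a
consequence.
\end{remark}

\section{Applications of the argument}\label{sec:app}

\subsection{Constrained and non-convex problems}
Strong convexity entered Section~\ref{sec:proof} only through
Lemma~\ref{lem:basic} and the midpoint in Step~1. We have therefore also proved
the following.

\begin{theorem}\label{thm:quasi}
Let $X\subseteq\R^n$ be non-empty and convex. Let $f_1,\dots,f_m:X\to\R$ be
continuous functions with compact sublevel sets such that
\[
 f_i\Bigl(\frac{x+y}{2}\Bigr)<\max\{f_i(x),f_i(y)\}
\]
for all $i\in M$ and all distinct $x,y\in X$. Then the problem of minimizing
$(f_1,\dots,f_m)$ is $C^0$ weakly simplicial.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
In Section~\ref{sec:proof}, replace $\R^n$ by $X$ and the origin by any point
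of $X$.
\end{proof}

\begin{example}
Theorem~\ref{thm:quasi} applies to $f(x)=(\sqrt{|x|},\sqrt{|x-1|})$ on $\R$,
whose Pareto set is $[0,1]$. For each $w\in\Delta^1$, the sum $w_1f_1+w_2f_2$ is
strictly concave on $[0,1]$, so it has no minimizer in $(0,1)$. Weighted sums
of the $f_i$ therefore do not parametrize this Pareto set.
\end{example}

\subsection{The mapping used for the elastic net}
The application in \cite[Section~5]{MHI} involves the particular mapping $x^*$
that sends $w$ to the minimizer of $S_w=\sum_iw_if_i$, where $f:\R^n\to\R^m$ is
strongly convex. In general $x^*\ne\phi$. Although Theorem~\ref{thm:main} does
not require it, we show how to treat $x^*$ as well. We do not reprove the
H\"older estimate of \cite[Lemma~11]{MHI}.

We have $S_w(0)<S_w(x)$ for $x\notin K$, and \eqref{eq:sc} at a midpoint
excludes two minimizers of $S_w$. So $x^*:\Delta^{m-1}\to K$ is well defined.
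Steps~2 and~3 apply unchanged, showing that $x^*$ is continuous and
$x^*(\Delta_I)\subseteq X^*(f_I)$. In place of Step~4, we borrow a perturbation
argument from a classical proof of the minimax theorem (see
\cite[Chapter~VI]{ET}).

Let $p\in X^*(f_I)$, and add constants so that $f(p)=0$. Choose $w\in\Delta_I$
maximizing the continuous function $d(w)=S_w(x^*(w))$ on $\Delta_I$, and note
that $d(w)\le S_w(p)=0$. For $j\in I$ and $0<t\le1$, put $w^t=(1-t)w+te_j$ and
$x_t=x^*(w^t)$, where $e_j$ is the $j$th vertex of $\Delta^{m-1}$. Then
\[
 d(w)\ge d(w^t)=(1-t)S_w(x_t)+tf_j(x_t)\ge(1-t)d(w)+tf_j(x_t),
\]
so $f_j(x_t)\le d(w)\le0$. Letting $t\to0$ gives $f_j(x^*(w))\le f_j(p)$ for all
$j\in I$. These are equalities because $p\in X^*(f_I)$. Hence $p$ also
minimizes $S_w$, and $p=x^*(w)$.

\section{Conclusions}\label{sec:concl}
Minimizing $\max_iw_ie^{f_i}$ reduces the theorem of Mizota, Hamada and Ichiki
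to the continuity of a unique minimizer on a compact set and the explicit
weight \eqref{eq:weight}. The proof needs no separation theorem, no stability
estimate for minimizers and no prior knowledge of the topology of the Pareto
set. It does not address the question, raised in \cite{MHI}, of which
non-differentiable strongly convex problems are simplicial.

\end{document}
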